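# On the Pure Privacy Cost of Repeated Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Lebensold, Precup and Balle showed that Report Noisy Max with Gaussian noise satisfies pure differential privacy (DP) on bounded queries, at a cost that grows with their range. We determine how far this cost can be lowered over $k$ adaptive selections, each among $d$ queries of sensitivity $\Delta$. A small change to the noise removes the boundedness assumption and brings the cost per selection down to $2\Delta/\sigma$ times the expected maximum of $d$ standard Gaussians. We prove that this constant is optimal. We then allow arbitrary mechanisms and require all $k$ selections to be accurate. The exponential mechanism has error about $(2\Delta k/\epsilon)(\log d+\log k)$. We construct an online pure DP mechanism that replaces $\log k$ by $1+o(1)$, and we prove that it cannot be replaced by less than $\gamma-O(1/\log d)$, where $\gamma=0.577\ldots$ is Euler's constant. Our lower bound exceeds the packing bound for every $d\ge2$. Both lower bounds also hold under ex-post accounting.

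## 1 INTRODUCTION

Many private analyses ask the same kind of question over and over: which hour had the highest demand, which station was busiest, which feature should enter a model next. Each question is a selection among low-sensitivity queries, and each may depend on earlier answers. Under differential privacy (Dwork et al., 2006), the whole sequence has to share one budget.

Report Noisy Max answers such a question by perturbing the scores and naming the winner. Lebensold et al. (2024) found its exact pure DP parameter when the noise is Gaussian with standard deviation $\sigma$ and the scores lie in an interval of length $c$. This parameter is at least of order $\Delta c/\sigma^2$. It is therefore large when the noise is small enough to be useful, and it is infinite for unbounded scores. No sharper analysis of the same mechanism can help, because the bound is attained.

Other selection rules have a different weakness under repetition. The exponential mechanism (McSherry and Talwar, 2007) has unbounded noise, so the worst of $k$ answers loses an additive $\log k$ to a union bound. Packing lower bounds contain no such term.

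In both cases the cost comes from outcomes that are rare in any one round. We ask how much of it can be removed when the rounds share hidden randomness.

**Contributions.** We first consider mechanisms that behave like $k$ runs of Gaussian Report Noisy Max, except with a fixed small probability. Their optimal pure DP parameter is
$$\epsilon=(1+o(1))\,\frac{2\Delta}{\sigma}\,k\,m_d ,$$
where $m_d\le\sqrt{2\log d}$ is the expected maximum of $d$ independent standard Gaussians (Theorems 4 and 5). The upper bound needs no assumption on the range, and the lower bound holds even when the range is much smaller than $\sigma$.

Our main results concern arbitrary mechanisms. For fixed $d$ and growing $k$, the best error $\alpha$ that can be guaranteed in all rounds simultaneously satisfies
$$\log d+\gamma-O\!\left(\tfrac1{\log d}\right)-o(1)\;\le\;\frac{\epsilon\,\alpha}{2\Delta k}\;\le\;\log d+1+o(1).$$
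The upper bound (Theorem 6) uses a private filter that charges each round its average privacy loss while keeping an ex-ante pure guarantee. The lower bound (Theorem 7) uses exponentially distributed scores rescaled by their own maximum. We do not close the remaining additive gap, which tends to $1-\gamma<0.43$ as $d$ grows.

## 2 PRELIMINARIES

**Repeated Selection.** A mechanism interacts with an analyst for up to $k$ rounds. In round $t$ the analyst submits $d\ge2$ queries, each of sensitivity at most $\Delta$. Their values on the dataset form the score vector $x_t\in\mathbb R^d$, and the mechanism returns an index $o_t\in[d]$. The mechanism may also halt early. The transcript $o$ records all its outputs. By conditioning on the analyst's coins, we may assume that the queries are determined by the earlier outputs.

Logarithms are natural, $H_d=\sum_{j\le d}1/j$, and $\mathbf e_i$ is the $i$th unit vector. Adding a scalar to a vector or a table adds it to every entry.

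**Definition 1** (Ex-post DP; Ligett et al., 2017). A mechanism is $\epsilon_{\rm p}$-ex-post-DP if
$$\Pr\nolimits_D[o]\le e^{\epsilon_{\rm p}(o)}\Pr\nolimits_{D'}[o]$$
for all analysts, all neighboring datasets $D,D'$ and all transcripts $o$. It is $\epsilon$-DP if this holds with $\epsilon_{\rm p}\equiv\epsilon$.

**Definition 2** (Accuracy and imitation). Let $\beta\in(0,1)$, and let $\mathcal O_\epsilon$ be the set of complete transcripts $o\in[d]^k$ with $\epsilon_{\rm p}(o)\le\epsilon$. Each of the following must hold for every dataset and analyst.

- The mechanism is *$(\alpha,\beta)$-accurate at cost $\epsilon$* if, with probability at least $1-\beta$, we have $o\in\mathcal O_\epsilon$ and $x_{t,o_t}\ge\max_i x_{t,i}-\alpha$ for all $t$.
- It *$\beta$-imitates* another mechanism *at cost $\epsilon$* if the two transcripts can be coupled so that, with probability at least $1-\beta$, they are equal and lie in $\mathcal O_\epsilon$.

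We call $\bar\alpha=\epsilon\alpha/(2\Delta k)$ the *normalized error*.

**Score-Based Mechanisms.** Our lower bounds use the usual model for selection (McKenna and Sheldon, 2020). The mechanism sees the data only through the scores, and it must be private for all queries of sensitivity $\Delta$. Against a non-adaptive analyst it is then a Markov kernel $P(o\mid x)$ on $k\times d$ tables. Group privacy gives, for every integer $j\ge1$,
$$P(o\mid x)\le e^{j\epsilon}P(o\mid x')\qquad\text{if } o\in\mathcal O_\epsilon\text{ and }\|x-x'\|_\infty\le j\Delta. \tag{1}$$
The lower bounds use no privacy property other than (1). They therefore also cover mechanisms that see the whole table in advance.

**Gaussian Report Noisy Max.** This mechanism returns $\arg\max_i(x_i+\sigma Z_i)$, where $Z\sim\mathcal N(0,I_d)$. Let $\Phi$ be the standard Gaussian CDF and put $\Pi(t)=\mathbb E[\Phi(Z_1-t/\sigma)^{d-1}]$.

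**Theorem 3** (Lebensold et al., 2024). *For scores in an interval of length $c\ge2\Delta$, the largest likelihood ratio of Gaussian Report Noisy Max between neighboring inputs is $\Pi(c-2\Delta)/\Pi(c)$.*

The logarithm of this ratio is at least $\Delta(c-\Delta)/\sigma^2$ (Appendix A.1). Repeating the worst pair of inputs shows that $k$ runs cost exactly $k$ times as much as one.

## 3 PURE PRIVATE REPEATED SELECTION

We begin with Gaussian noise, where the two basic arguments are simplest. For upper bounds, a hidden variable shared by all rounds moves by one step when the dataset changes. For lower bounds, we draw random scores and shift the selected ones. All proofs are in the appendix.

### 3.1 Warm-Up: Gaussian Report Noisy Max without a Range

Let $K$ be the probability simplex in $\mathbb R^d$. For $s\ge0$, define the density
$$p_s(z)=\frac{\exp\left(-\tfrac12\operatorname{dist}(z,sK)^2\right)}{(2\pi)^{d/2}\,W(s)},$$
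where $W(s)$ is the normalizing constant. This is a Gaussian whose peak has been spread over $sK$, and $p_0$ is the standard Gaussian density.

> **Algorithm 1: Flattened Gaussian Report Noisy Max**
>
> 1. Draw a secret $S$ from the exponential distribution with mean $2\beta/\sqrt k$.
> 2. In each round $t$, draw a fresh $Z_t\sim p_S$ and output $\arg\max_i(x_{t,i}+\sigma Z_{t,i})$.

**Theorem 4** (Range-free pure DP). *For arbitrary real scores, Algorithm 1 is $\epsilon$-DP with*
$$\epsilon=\frac{2\Delta}{\sigma}\left(k\,m_d+\frac{\sqrt k}{2\beta}\right).$$
*It $\beta$-imitates $k$ adaptive runs of Gaussian Report Noisy Max at this cost.*

For example, averages over $N$ users have $c=1$ and $\Delta=1/N$. To afford noise level $\sigma$, the unmodified mechanism needs $N=\Omega(k/(\epsilon\sigma^2))$. For large $k$, Algorithm 1 needs $N\approx2km_d/(\epsilon\sigma)$. The next theorem shows that no other modification improves the leading term.

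**Theorem 5** (The constant $m_d$ is optimal). *Suppose that $\Delta\le\sigma k^{-2/3}$ and that the scores range over an interval of length*
$$c\ge\sigma k^{-1/6}\sqrt{8\log\tfrac{8kd}{1-\beta}}.$$
*If a score-based mechanism $\beta$-imitates $k$ runs of Gaussian Report Noisy Max at cost $\epsilon$, then*
$$\epsilon\ge\frac{2\Delta}{\sigma}\left(k\,m_d-k^{2/3}\Big(\frac{m_d}2+\frac5{1-\beta}\Big)\right).$$

At a constant total budget, $\Delta/\sigma$ is of order at most $1/k$, so the condition on $\Delta$ holds for large $k$.

### 3.2 Filtered Selection with Bounded Error

We now drop Gaussian noise and minimize the error. Some dependence between rounds is necessary. To see this, take an $(\epsilon/k)$-DP rule and $j=\lfloor\alpha/(2\Delta)\rfloor+1$. Comparison with the zero vector shows that, for some $i$, the rule errs on $2j\Delta\mathbf e_i-j\Delta$ with probability at least $\frac12e^{-j\epsilon/k}$. For $\epsilon\le k$, independent repetition of the rule therefore has $\bar\alpha\ge\log k-O_\beta(1)$.

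Our starting point is a rule whose error is bounded. It picks a cutoff $\tau$ uniformly within distance $R$ below the best score, and then picks uniformly among the $N(\tau)$ candidates above the cutoff. Its privacy loss has two parts:

- Widening the window by $2\Delta$ costs at most $2\Delta/R$.
- Admitting more competitors costs at most $\log N(\tau-2\Delta)-\log N(\tau)$.

The second part can be as large as $\log d$. Its average over $\tau$ telescopes, however, to at most $2\Delta(\log d)/R$. The average loss is thus at most $(2\Delta/R)(1+\log d)$.

Pure DP charges the worst case, so we need a way to pay only this average. We soften the cutoff and add a filter. For a slope $\lambda>0$ and $y\in\mathbb R^d$, let
$$g(z)=\frac1{1+e^{-\lambda z}/k},\qquad \varphi(y)=\log\sum_{i=1}^d g(y_i),\qquad \dot\varphi(y)=\frac{\mathrm d}{\mathrm du}\varphi(y+u)\Big|_{u=0}.$$
For a block $Y=(y_1,\dots,y_n)$ of such vectors, put $\Psi(Y)=\sum_t\varphi(y_t)$. Given positive parameters $r,L,\theta$, define
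$$V(Y)=\sup_{u\ge0}\big[\Psi(Y+u)-\Psi(Y)-nLu\big],\qquad U(Y)=\max_{0\le u\le r}\frac1n\sum_{t=1}^n\dot\varphi(y_t+u),$$
$$A(Y)=\frac{e^{-V(Y)}}{1+e^{\theta(U(Y)-L)}}.$$

> **Algorithm 2: Filtered Random-Cutoff Selection**
>
> Draw a secret $R=r+E$, where $E$ is exponential with rate $\zeta$. For $t=1,\dots,k$:
>
> 1. Draw a secret $\tau_t$ uniformly from $[\max_i x_{t,i}-R,\ \max_i x_{t,i}]$, and set $y_t=x_t-\tau_t$.
> 2. Output $i$ with probability $g(y_{t,i})\,e^{-\varphi(y_t)}$.
> 3. If $n$ divides $t$ and $t<k$, HALT with probability $1-A(y_{t-n+1},\dots,y_t)$.

The factor $e^{-V}$ cancels any loss above rate $L$ in a block that passes the filter. The denominator of $A$ makes the decision to halt private. Only the last block is charged its worst-case loss, and that block is short.

**Theorem 6** (Online selection without a union bound). *Let $\epsilon>0$, $\beta\in(0,1)$ and $G=\log(8dk^2/\beta)$. With the parameters of Appendix A.3, Algorithm 2 is $\epsilon$-DP for arbitrary real scores, and it is $(\alpha,\beta)$-accurate with*
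$$\alpha=\frac{2\Delta k}{\epsilon}\left(1+\log d+\frac{9\sqrt G}{k^{1/6}}\right)\left(1+\frac{2G}{k^{1/6}}\right).$$

For fixed $\beta$, this gives $\bar\alpha=\log d+1+o(1)$ whenever $\log d=o(k^{1/12})$. The privacy guarantee covers every transcript, including those that end in HALT.

### 3.3 A Lower Bound beyond Packing

Packing gives $\bar\alpha\ge\log d-o(1)$, which leaves open whether the additive constant in Theorem 6 could be zero. We show that it cannot. Let $M_d$ be the maximum of $d$ independent standard exponential variables, and define
$$\kappa_d=\frac1{\mathbb E[1/M_d]}.$$

**Theorem 7** (Lower bound for repeated selection). *If a score-based mechanism is $(\alpha,\beta)$-accurate at cost $\epsilon\in(0,\sqrt k\,]$, then*
$$\bar\alpha\ge\kappa_d-\frac{4+\big(4+2\log\frac1{1-\beta}\big)H_d}{\sqrt k}.$$
*Moreover, $\kappa_d>\log d$ for every $d\ge2$, and $\kappa_d=\log d+\gamma-O(1/\log d)$.*

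The hard instance starts from independent exponential scores. For these, lowering the selected score changes the density by the same factor whichever candidate was selected. We rescale each round so that the bottom of the distribution lies just outside the permitted error. The density of that round then decays at a rate of about $M_d/\alpha$, and $\mathbb E M_d=\log d+\gamma+o(1)$. This is where Euler's constant enters.

Bounded queries do not avoid the bound once their range exceeds the optimal error by a logarithmic factor (Appendix A.4).

## 4 COMPARISON OF BOUNDS

The table lists normalized errors as $k\to\infty$ with $d$, $\epsilon$ and $\beta$ fixed. Vanishing terms are omitted.

| Method | Adaptive queries | Normalized error |
|---|---|---|
| Exponential mechanism in each round | yes | $\log d+\log(k/\beta)$ |
| Binary tree with $\ell_\infty$ noise | yes | $\lceil\log_2d\rceil^2$ |
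| One exponential mechanism on $[d]^k$ | no | $2\log d$ |
| **Algorithm 2** | yes | $\log d+1$ |
| **Lower bound (Theorem 7)** | either | $\kappa_d=\log d+\gamma-O(1/\log d)$ |
| Packing lower bound | either | $\log d$ |

The second row answers the $k\lceil\log_2d\rceil$ comparisons in the tree of Steinke (2025) with the noise of Steinke and Ullman (2016). The third row scores a transcript by its largest error, which has sensitivity $2\Delta$. Algorithm 2 improves on all three upper bounds for every $d\ge3$.

Theorem 6 is meant to locate the limit. Its lower-order terms are large, and we make no claim that Algorithm 2 is competitive at moderate $k$.

## 5 RELATED WORK

Our results draw on four lines of research.

**Gaussian selection.** The closest work is Lebensold et al. (2024), whose range-dependent bound prompted our question. Koskela et al. (2024) bound the approximate DP profile of Report Noisy Max. Leeman and Manurangsi (2025) build a selection mechanism from Gaussian queries under concentrated DP. Our normalizer $W$ is a rescaled Wills functional. The inequality $W(s)\le e^{sm_d}$ is due to McMullen (1991), with a Gaussian formulation by Vitale (1996). The log-concavity of $W$ is also known (see Alonso-Gutiérrez et al., 2021).

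**Avoiding the union bound.** For numerical queries, Steinke and Ullman (2016) remove the union bound under pure DP with a $K$-norm mechanism (Hardt and Talwar, 2010). Dagan and Kur (2022) and Ghazi et al. (2021) treat approximate DP. Shifting one shared hidden variable is the central step of the Sparse Vector Technique (Dwork et al., 2009) and of the tuning method of Ghazi et al. (2025). Random cutoffs and their telescoping analysis come from metric partitioning (Călinescu et al., 2005; Mendel and Naor, 2007). The piecewise linear soft-max of Epasto et al. (2020) is a closely related bounded-error rule for a single round.

**Filters and extensions.** Privacy filters usually track public privacy parameters (Rogers et al., 2016) or public ex-post costs (Hartmann et al., 2022; Lebensold et al., 2024). Ours tracks a secret, data-dependent loss. Its factor $e^{-V}$ comes from a Lipschitz envelope. Related envelopes appear in the extension theorem of Borgs et al. (2018) and in the transcript repair of Fitzsimons (2026). Those constructions normalize over complete outputs and lose a factor of two. Halting privately between blocks lets us work online and avoid that factor.

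**Lower bounds.** Packing and volume arguments go back to Hardt and Talwar (2010). The correlation statistic in Theorem 5 follows the fingerprinting approach to selection of Steinke and Ullman (2017). We combine it with an exact change of variables in order to keep the leading constant.

## 6 CONCLUSION

Over many rounds, the range dependence in the pure DP cost of Gaussian Report Noisy Max can be removed by a small change of noise. The remaining cost of $2\Delta m_d/\sigma$ per round is necessary. For arbitrary mechanisms, simultaneous accuracy adds a constant to the packing bound $\log d$, and for large $d$ this constant lies between $\gamma$ and $1$. Its exact value is open, as is a version of Algorithm 2 with small lower-order terms.

## A PROOFS FROM SECTIONS 2 AND 3

### A.1 Gaussian Report Noisy Max: Upper Bound

We first verify the estimate stated after Theorem 3. The quantity $\Pi(t)$ is the probability of the event
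$$\mathcal E_t=\{Z_d-Z_i>t/\sigma\text{ for all }i<d\}.$$
Differentiating the density of $Z_d-t/\sigma$ gives $-\sigma(\log\Pi)'(t)=\mathbb E[Z_d\mid\mathcal E_t]$. The average $\bar Z$ of the coordinates is independent of $\mathcal E_t$. Hence, for $t\ge0$,
$$\mathbb E[Z_d\mid\mathcal E_t]=\mathbb E[Z_d-\bar Z\mid\mathcal E_t]\ge\Big(1-\frac1d\Big)\frac t\sigma\ge\frac t{2\sigma}.$$
Integrating over $[c-2\Delta,c]$ gives $\log\big(\Pi(c-2\Delta)/\Pi(c)\big)\ge\Delta(c-\Delta)/\sigma^2$.

Theorem 4 rests on two properties of the flattened noise.

**Lemma 8.** *For $s,h\ge0$, we have $W(s+h)\le e^{hm_d}W(s)$ and $\mathrm{KL}(p_0\|p_s)\le s^2/2$.*

*Proof.* Let $f_s(z)=\max_{v\in sK}\big(\langle v,z\rangle-\|v\|^2/2\big)$. Then $p_s=p_0e^{f_s}/W(s)$ and $W(s)=\mathbb E e^{f_s(Z)}$. Taking $v$ to be a vertex, and then dropping the quadratic term, gives
$$s\max_iz_i-s^2/2\le f_s(z)\le s\max_iz_i. \tag{2}$$

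The function $\operatorname{dist}(z,sK)^2$ is jointly convex in $(z,s)$, because it is the minimum over $v$ of $\|z-v\|^2$ subject to the convex constraints $v\ge0$ and $\sum_iv_i=s$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log W$ is concave on $[0,\infty)$. Since $W(0)=1$, every chord of $\log W$ has slope at most
$$\lim_{s\downarrow0}\frac{\log W(s)}s\le\lim_{s\downarrow0}\frac{\log\mathbb E e^{s\max_iZ_i}}s=m_d.$$
This proves the first claim. Combining it with (2),
$$\mathrm{KL}(p_0\|p_s)=\log W(s)-\mathbb Ef_s(Z)\le sm_d-(sm_d-s^2/2)=s^2/2.\qquad\square$$

*Proof of Theorem 4.* Put $h=2\Delta/\sigma$, and let $F_s(i\mid x)$ be the probability that $i$ wins with noise density $p_s$. Suppose $\|x-x'\|_\infty\le\Delta$. If $i$ wins at $x$ with noise $z$, then it wins at $x'$ with noise $z+h\mathbf e_i$. Since $sK+h\mathbf e_i\subseteq(s+h)K$,
$$\operatorname{dist}(z+h\mathbf e_i,(s+h)K)\le\operatorname{dist}(z,sK).$$
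Lemma 8 now gives $p_s(z)\le e^{hm_d}p_{s+h}(z+h\mathbf e_i)$. Therefore $F_s(i\mid x)\le e^{hm_d}F_{s+h}(i\mid x')$.

Fix a transcript $o$. It determines the queries, whose values on neighboring datasets $D,D'$ we denote by $x_t,x_t'$. With $\zeta=\sqrt k/(2\beta)$,
$$\Pr\nolimits_D[o]=\int_0^\infty\zeta e^{-\zeta s}\prod_tF_s(o_t\mid x_t)\,\mathrm ds\le e^{h(km_d+\zeta)}\int_0^\infty\zeta e^{-\zeta(s+h)}\prod_tF_{s+h}(o_t\mid x_t')\,\mathrm ds.$$
The last integral is at most $\Pr_{D'}[o]$, which proves privacy.

By Lemma 8 and Pinsker's inequality, $p_s^{\otimes k}$ is within total variation distance $s\sqrt k/2$ of $p_0^{\otimes k}$. Averaging over $S$ bounds the distance by $\beta$. The two noise sequences can thus be coupled to agree with probability at least $1-\beta$, and when they agree so do the transcripts. $\square$

### A.2 Gaussian Report Noisy Max: Lower Bound

*Proof of Theorem 5.* Translate the score interval to $[-c/2,c/2]$. Extend $P$ to all real tables by clipping each entry to this interval, which preserves (1). Set
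$$\eta=\frac{1-\beta}4,\qquad v=\sigma k^{-1/6},\qquad j=\Big\lceil\frac{v}{2\Delta\sqrt k}\Big\rceil,\qquad s=2j\Delta.$$
The assumption on $\Delta$ gives $v/\sqrt k\le s\le3v/\sqrt k$.

Draw a table $x$ with independent $\mathcal N(0,v^2)$ entries, and let $\mu$ be its density. The probability that some entry is clipped is at most $2kd\,e^{-c^2/(8v^2)}\le\eta$. For $o\in[d]^k$, let $T(x,o)=\sum_tx_{t,o_t}$, and let $\mathbf e_o$ be the table with rows $\mathbf e_{o_t}$.

*Privacy keeps $T$ small.* We have $\mu(x-s\mathbf e_o)/\mu(x)=\exp\big((sT-ks^2/2)/v^2\big)$. Also, $x+s\mathbf e_o$ is within $j\Delta$ of $x+s/2$. By (1),
$$\mathbb E\Big[\mathbf 1\{o\in\mathcal O_\epsilon\}\,e^{(sT-ks^2/2)/v^2}\Big]=\sum_{o\in\mathcal O_\epsilon}\int\mu(x)P(o\mid x+s\mathbf e_o)\,\mathrm dx\le e^{j\epsilon}\int\mu(x)\sum_oP(o\mid x+s/2)\,\mathrm dx\le e^{j\epsilon}.$$
By Markov's inequality, except with probability $\eta$, either $o\notin\mathcal O_\epsilon$ or
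$$\frac{sT-ks^2/2}{v^2}\le j\epsilon+\log\frac1\eta. \tag{3}$$

*Gaussian selection makes $T$ large.* Let $\omega^2=v^2+\sigma^2$, and let $y=x_t+\sigma Z$ be the noisy scores in one round. Then $x_t=(v^2/\omega^2)y+\xi$, where $\xi\sim\mathcal N(0,(v^2\sigma^2/\omega^2)I_d)$ is independent of $y$. The winner is a function of $y$, so its score has mean $v^2m_d/\omega$.

The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_iy_i)\le\omega^2$. The winner's score therefore has variance at most $v^4/\omega^2+v^2\sigma^2/\omega^2=v^2$. The rounds are independent. By Chebyshev's inequality, except with probability $\eta$, Gaussian Report Noisy Max satisfies
$$T\ge kv^2m_d/\omega-v\sqrt{k/\eta}. \tag{4}$$

Since $\beta+3\eta<1$, the imitation coupling has an outcome on which both (3) and (4) hold. Substitute (4) into (3) and divide by $s$:
$$\frac\epsilon{2\Delta}\ge\frac{km_d}\omega-\frac{\sqrt k}v\Big(\eta^{-1/2}+\frac32+\log\frac1\eta\Big).$$
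Here $\sqrt k/v=k^{2/3}/\sigma$ and $1/\omega\ge(1-k^{-1/3}/2)/\sigma$. Because $\eta\le1/4$, the last bracket is at most $5/(4\eta)=5/(1-\beta)$. $\square$

### A.3 Filtered Random-Cutoff Selection

Let $\ell=\log\big(d(1+1/k)\big)$. The parameters are
$$r=\frac{2\Delta k}\epsilon\Big(1+\log d+\frac{9\sqrt G}{k^{1/6}}\Big),\qquad n=\lceil k^{2/3}\rceil,\qquad\lambda=\frac{k^{1/6}}r,\qquad\zeta=\frac{\sqrt k}r,$$
$$\eta=\lambda\sqrt{G/n},\qquad L=\frac\ell r+3\eta,\qquad\theta=\frac G\eta.$$
Note that $G\ge\log16$ and $n\le2k^{2/3}$.

Every vector $y_t$ formed by the algorithm lies in $\mathcal Y=\{y:\max_iy_i\ge0\}$. This set is closed under increasing coordinates. On it, $\varphi$ takes values in $[\log g(0),\log d]$, an interval of length $\ell$.

**Lemma 9.** *We have $0\le\dot\varphi\le\lambda$. If $y\le y'\le y+h$ entrywise, then*
$$0\le\varphi(y')-\varphi(y)\le\lambda h,\qquad|\dot\varphi(y')-\dot\varphi(y)|\le2\lambda^2h.$$

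*Proof.* Since $g'=\lambda g(1-g)$, each ratio $g(y_i')/g(y_i)$ lies in $[1,e^{\lambda h}]$. This gives the bound on $\varphi$. Moreover, $\dot\varphi=\lambda(1-Q)$, where $Q=\sum_ig(y_i)^2/\sum_ig(y_i)\in(0,1]$. In passing from $y$ to $y'$, $\log Q$ changes by at most $2\lambda h$. Since $Q\le1$, so does $Q$. $\square$

The next lemma bounds the cost of a block that passes the filter and the cost of halting.

**Lemma 10.** *Let $Y\in\mathcal Y^n$, and let $Y\le Y'\le Y+h$ entrywise.*

1. *If $U(Y)\le L$, then $V(Y)=0$.*
2. $A(Y)e^{-\Psi(Y)}\le e^{h(nL+2\theta\lambda^2)}A(Y')e^{-\Psi(Y')}$.
3. $1-A(Y)\le e^{h(n\lambda+2\theta\lambda^2)}\big(1-A(Y')\big)$.

*Proof.* (1) For $u\le r$, integrating $\dot\varphi$ gives $\Psi(Y+u)-\Psi(Y)\le nLu$. For $u>r$, the left side is at most $n\ell\le nLu$. The supremum defining $V$ is therefore attained at $u=0$.

(2) Put $\widehat\Psi(Y)=\Psi(Y)+V(Y)=\sup_{u\ge0}[\Psi(Y+u)-nLu]$. This function is nondecreasing in every entry, and
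$$\widehat\Psi(Y')\le\widehat\Psi(Y+h)\le\widehat\Psi(Y)+nLh.$$
Lemma 9 gives $|U(Y')-U(Y)|\le2\lambda^2h$. The claim follows because $Ae^{-\Psi}=e^{-\widehat\Psi}/(1+e^{\theta(U-L)})$ and $z\mapsto\log(1+e^z)$ is $1$-Lipschitz.

(3) By Lemma 9, both $\Psi$ and $\widehat\Psi$ increase by an amount in $[0,n\lambda h]$. Hence $|V(Y')-V(Y)|\le n\lambda h$. There are three cases.

- Suppose $U(Y),U(Y')\le L$. By (1), $1-A=1/(1+e^{-\theta(U-L)})$ at both points. Its logarithm changes by at most $2\theta\lambda^2h$.
- Suppose $U(Y),U(Y')\ge L$. Then $A\le1/2$ at both points. The map $z\mapsto\log(1-e^z)$ is $1$-Lipschitz for $z\le-\log2$. So $\log(1-A)$ changes by no more than $\log A$ does, which is at most $h(n\lambda+2\theta\lambda^2)$.
- Otherwise, by continuity, $U=L$ at $Y+a(Y'-Y)$ for some $a\in(0,1)$. Apply the previous cases to the two parts of the segment, with $ah$ and $(1-a)h$ in place of $h$. $\square$

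*Proof of Theorem 6: privacy.* Fix a transcript with indices $o_1,\dots,o_T$. Either $T=k$, or $n$ divides $T$ and the transcript ends in HALT. The transcript determines the queries. Let $x_t,x_t'$ be their values on neighboring datasets $D,D'$. Then
$$\Pr\nolimits_D[o]=\int_r^\infty\!\!\int\frac{\zeta e^{-\zeta(R-r)}}{R^{T}}\prod_{t\le T}g(y_{t,o_t})e^{-\varphi(y_t)}\prod_{\text{passed blocks }Y}A(Y)\cdot\chi\;\mathrm d\tau\,\mathrm dR.$$
The inner integral runs over $\tau_t\in[\max_ix_{t,i}-R,\ \max_ix_{t,i}]$. The factor $\chi$ equals $1-A$ of the last block if the transcript ends in HALT, and it equals $1$ otherwise.

Put $h=2\Delta$, and substitute $R'=R+h$ and $\tau_t'=\tau_t-\Delta$. This translation maps the domain for $D$ into the domain for $D'$, because
$$\max_ix_{t,i}'-R'\le\max_ix_{t,i}-R-\Delta\le\tau_t'\le\max_ix_{t,i}-\Delta\le\max_ix_{t,i}'.$$
The vectors $y_t'=x_t'-\tau_t'$ satisfy $y_t\le y_t'\le y_t+h$. The logarithm of the ratio between the integrands for $D$ and $D'$ is at most the sum of the following terms.

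- The density of $R$ contributes $\zeta h$, and $R^{-T}$ contributes at most $kh/r$.
- The factors $g(y_{t,o_t})$ contribute at most $0$.
- Each passed block, together with its factors $e^{-\varphi}$, contributes at most $h(nL+2\theta\lambda^2)$, by Lemma 10(2).
- The remaining factors $e^{-\varphi}$ number at most $n$. They contribute at most $n\lambda h$, by Lemma 9.
- A HALT contributes at most $h(n\lambda+2\theta\lambda^2)$, by Lemma 10(3).

The filter is applied at most $k/n$ times, and $\theta\lambda^2/n=\eta$. The privacy loss is therefore at most
$$2\Delta\Big(\zeta+\frac kr+kL+2k\eta+2n\lambda\Big)=\frac{2\Delta k}r\Big(1+\ell+k^{-1/2}+5\eta r+2nk^{-5/6}\Big).$$
We have $\eta r\le\sqrt G\,k^{-1/6}$ and $\ell\le\log d+1/k$. The last bracket is thus at most
$$1+\log d+(5\sqrt G+6)k^{-1/6}\le1+\log d+9\sqrt G\,k^{-1/6}.$$
By the choice of $r$, the loss is at most $\epsilon$. $\square$

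*Proof of Theorem 6: accuracy.* Fix a dataset and an analyst. We may generate all $k$ rounds first and then toss the filter's coins, since truncating at the first HALT gives the correct law.

*The filter rarely halts.* Conditionally on $R$ and on all earlier rounds, the vector $x_t$ is fixed. Put $\tilde x_t=x_t-\max_ix_{t,i}\in\mathcal Y$. For every $u\ge0$,
$$\mathbb E[\dot\varphi(y_t+u)\mid R,\text{past}]=\frac1R\int_0^R\dot\varphi(\tilde x_t+w+u)\,\mathrm dw=\frac{\varphi(\tilde x_t+R+u)-\varphi(\tilde x_t+u)}R\le\frac\ell r.$$
These variables lie in $[0,\lambda]$. By the Azuma–Hoeffding inequality, their average over a given block exceeds $\ell/r+\eta$ with probability at most $e^{-2n\eta^2/\lambda^2}=e^{-2G}$.

Apply this bound to every multiple $u$ of $\eta/(2\lambda^2)$ in $[0,r]$. There are at most $1+2\lambda r\sqrt{n/G}\le3\sqrt k$ of them. Lemma 9 then shows that the block satisfies
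$$U\le\ell/r+2\eta=L-\eta,$$
except with probability $3\sqrt k\,e^{-2G}\le e^{-G}$. When it does, $V=0$ by Lemma 10(1), and so $1-A\le e^{-\theta\eta}=e^{-G}$. The probability of ever halting is thus at most $2ke^{-G}\le\beta/8$.

*The selected scores are large.* We have $R\le r+G/\zeta$, except with probability $e^{-G}\le\beta/16$. An index with $y_{t,i}<-G/\lambda$ has weight $g(y_{t,i})\le ke^{-G}$, while the total weight is at least $g(0)\ge1/2$. The probability that such an index is ever selected is therefore at most $2dk^2e^{-G}=\beta/4$.

Outside these three events, all $k$ rounds are completed, and each satisfies
$$\max_ix_{t,i}-x_{t,o_t}\le R+G/\lambda\le r\big(1+2Gk^{-1/6}\big)=\alpha.\qquad\square$$

### A.4 The Lower Bound for Arbitrary Selection Rules

For $w\in(0,\infty)^d$, write $M(w)=\max_iw_i$. Define a probability density and an embedding by
$$\mu(w)=\frac{\kappa_d\,e^{-\sum_iw_i}}{M(w)},\qquad X(w)=\frac w{M(w)}+\log M(w).$$
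Lemma 13 shows that $\mathbb E[1/M_d]$ is finite, so $\mu$ is well defined. Directly from the definition,
$$\mathbb E_\mu M=\kappa_d,\qquad\mathbb E_\mu M^2=\kappa_d\,\mathbb EM_d=\kappa_dH_d. \tag{5}$$

The weight $1/M$ and the offset $\log M$ are chosen so that the next lemma also holds for the largest coordinate.

**Lemma 11.** *For $s\in(0,1)$ and $i\in[d]$, let $S_i(w)=w+sM(w)\mathbf e_i$, and let $J_i$ be its Jacobian determinant.*

1. *The map $S_i$ is injective. Up to a null set, its image contains $\{w:w_i\ge sM(w)\}$.*
2. *For almost every $w$, we have $\mu(S_i(w))J_i(w)\le\mu(w)e^{-sM(w)}$.*
3. *Entrywise, $0\le X(S_i(w))-X(w)\le s$.*

*Proof.* (1) Fix the other coordinates, and let $m$ be their maximum. The map $w_i\mapsto w_i+s\max(w_i,m)$ is an increasing bijection from $(0,\infty)$ to $(sm,\infty)$.

(2) The exponential factor of $\mu$ is multiplied by $e^{-sM(w)}$. If $w_i>m$, then $J_i=1+s$ and $M(S_i(w))=(1+s)M(w)$. If $w_i<m$, then $J_i=1$ and $M(S_i(w))\ge M(w)$. In both cases $J_i/M(S_i(w))\le1/M(w)$.

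(3) While $w_i<m$, we have $\partial X/\partial w_i=\mathbf e_i/M$. While $w_i>m$, we have $\partial X_i/\partial w_i=1/M$, and $\partial X_l/\partial w_i=(1-w_l/M)/M$ for $l\ne i$. All these derivatives lie in $[0,1/M]$. Along the segment from $w$ to $S_i(w)$, the maximum is at least $M(w)$, and the segment has length $sM(w)$. Integrating gives the claim. $\square$

**Lemma 12.** *Let $j\ge1$ be an integer and let $\alpha>0$. Put $B=\alpha+2j\Delta$ and $s=2j\Delta/B$. Draw $w_1,\dots,w_k$ independently from $\mu$, and let $x(w)$ be the table with rows $B\,X(w_t)$. For any kernel satisfying (1),*
$$\Pr\big[o\in\mathcal O_\epsilon\text{ and every round has error at most }\alpha\big]\le\exp\Big(j\epsilon-ks\kappa_d\big(1-sH_d/2\big)\Big).$$

*Proof.* The error of index $i$ in round $t$ is $B(1-w_{t,i}/M(w_t))$. It is at most $\alpha$ exactly when $w_{t,i}\ge sM(w_t)$.

For each $o$, change variables by the map $S_o$ that applies $S_{o_t}$ to row $t$. By Lemma 11(1) and (2), the probability in question is at most
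$$\sum_{o\in\mathcal O_\epsilon}\int P\big(o\mid x(S_ow)\big)\prod_t\mu(w_t)e^{-sM(w_t)}\,\mathrm dw.$$
By Lemma 11(3), every entry of $x(S_ow)-x(w)$ lies in $[0,2j\Delta]$. Thus $x(S_ow)$ is within $j\Delta$ of the table $x(w)+j\Delta$, which does not depend on $o$. Applying (1) and summing over $o$ bounds the display by $e^{j\epsilon}(\mathbb E_\mu e^{-sM})^k$.

Finally, $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so (5) gives
$$\mathbb E_\mu e^{-sM}\le1-s\kappa_d+s^2\kappa_dH_d/2\le\exp\big(-s\kappa_d(1-sH_d/2)\big).\qquad\square$$

**Lemma 13.** *For $d\ge2$,*
$$\log d<\kappa_d\le H_d\qquad\text{and}\qquad\kappa_d\ge\Big(1-\frac1d\Big)\Big(H_{d-1}-\frac3{H_{d-1}}\Big).$$

*Proof.* The density of $M_d$ is $de^{-t}(1-e^{-t})^{d-1}$. Substituting $(1-e^{-t})/t=\int_0^1e^{-ut}\,\mathrm du$ and evaluating a beta integral gives
$$\mathbb E[1/M_d]=\frac d{d-1}\int_0^1\prod_{l=1}^{d-1}\Big(1+\frac ul\Big)^{-1}\mathrm du.$$
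For $0<u<1$ we have $1+u/l>(1+1/l)^u$. The product is therefore less than $d^{-u}$, whose integral is $(1-1/d)/\log d$. This proves $\kappa_d>\log d$. Jensen's inequality gives $\kappa_d\le\mathbb EM_d=H_d$.

Write $H=H_{d-1}$. Since $\log(1+z)\ge z-z^2/2$, for $u\in[0,1]$ the product is also at most
$$e^{-uH+\pi^2u^2/12}\le e^{-uH}\big(1+\tfrac32u^2\big).$$
Its integral is then at most $1/H+3/H^3$. Taking reciprocals proves the last claim. $\square$

*Proof of Theorem 7.* The statements about $\kappa_d$ follow from Lemma 13 and $H_d=\log d+\gamma+O(1/d)$. Put
$$b=\log\frac1{1-\beta},\qquad\delta=\frac{2+(2+b)H_d}{\sqrt k}.$$
We must show that $\bar\alpha\ge\kappa_d-2\delta$.

Take $j=\lceil\sqrt k/\epsilon\rceil$ and $z=j\epsilon$. Then $\sqrt k\le z\le2\sqrt k$, and in Lemma 12 we have $s=z/(k\bar\alpha+z)$. That lemma and accuracy give $z+b\ge ks\kappa_d(1-sH_d/2)$. Rearranging,
$$\bar\alpha+\frac zk\ge\kappa_d\,\frac{1-sH_d/2}{1+b/z}\ge\kappa_d\Big(1-\frac{sH_d}2-\frac bz\Big).$$

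If $\bar\alpha\ge\kappa_d/2$, then $s\le4/(\kappa_d\sqrt k)$, and the display gives $\bar\alpha\ge\kappa_d-\delta$.

If $\bar\alpha<\kappa_d/2$, the mechanism is also accurate at normalized error $\kappa_d/2$. The first case then gives $\delta\ge\kappa_d/2$, so $\bar\alpha\ge0\ge\kappa_d-2\delta$. $\square$

**Bounded queries.** Row $t$ of the hard table has entries between $B\log M(w_t)$ and $B(1+\log M(w_t))$. For $T>0$, Markov's inequality and (5) give $\Pr_\mu[M>e^T]\le\kappa_de^{-T}$. Using $(1-e^{-t})/t\le1$,
$$\Pr\nolimits_\mu[M<e^{-T}]\le\kappa_d\int_0^{e^{-T}}de^{-t}(1-e^{-t})^{d-2}\,\mathrm dt\le2\kappa_de^{-T}.$$
Take $T=\log\big(6k\kappa_d/(1-\beta)\big)$. Except with probability $(1-\beta)/2$, the whole table lies in a fixed interval of length $B(2T+1)$.

Only the case $\bar\alpha\le\kappa_d$ needs proof, and there $B\le(2\Delta/\epsilon)(k\kappa_d+2\sqrt k)$. Translating and clipping the table preserves (1). Hence Theorem 7, with $(1+\beta)/2$ in place of $\beta$ in its conclusion, holds for scores restricted to any interval of length at least
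$$\frac{2\Delta}{\epsilon}\big(k\kappa_d+2\sqrt k\big)(2T+1).$$
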